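# Heredity thresholds for cycles and quasi-cycles in evolutionary games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much heredity a population needs before some game can make it cycle. We consider the deterministic limit of the Moran process, or equivalently the replicator-mutator equation, for two-player games with positive payoffs, a positive mutation matrix and any number of strategies. Let $r$ be the largest factor by which the parent's strategy can change the probability of a given strategy in the offspring. We prove that every trajectory converges to a fixed point if $r\le4$, that the fixed point is unique if $r\le3$, and that for $r>3$ the global attractor has Hausdorff dimension less than $r-2$. The thresholds are sharp. In particular, with $M\ge3$ strategies and uniform mutation at rate $u>0$, some game has a limit cycle if and only if $u<1/(M+3)$. For uniform mutation, and within the linear noise approximation, the same threshold governs quasi-cycles: the ratio of frequency to damping is at most $2+\sqrt3$ in every game when $u\ge1/(M+3)$, and is unbounded over games at every smaller $u$. For three strategies and uniform mutation we also determine exactly when cycles are possible under the linear Moran, local and Fermi processes.

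## I. Introduction

Populations subject to frequency-dependent selection often oscillate. The oscillation may be a limit cycle of the deterministic equations, or a quasi-cycle, in which demographic noise keeps exciting a damped mode [1]. Cycles between co-operation and defection in the iterated prisoner's dilemma are a well-known example [2]. Frequent mutation tends to suppress both kinds of oscillation, because it weakens the link between parent and offspring.

Bladon, Galla and McKane [3] followed the iterated prisoner's dilemma over the whole range of mutation rates, up to the point at which nothing is inherited. For four update rules they located the Hopf bifurcation numerically and computed the power spectra of the quasi-cycles. Their phase boundaries move as the payoffs are changed, which raises the question of how far they can move. Is there a level of heredity below which no game can cycle, however strong the selection and however many the strategies? And can sharp quasi-cycles survive below that level?

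The earlier results known to us concern special classes of games. With symmetric payoffs and uniform mutation the dynamics is a gradient flow [4]. Thresholds for multistability are known for fully symmetric games [5], and fixed points have been counted for two strategies [6]. Hopf bifurcations have been analyzed for rock-paper-scissors with additive mutation [7,8], and chaos has been found numerically in language dynamics [9]. The closest work is that of Pais, Caicedo-Núñez and Leonard [10], who prove the existence of stable limit cycles for circulant payoff matrices. Our examples of cycles are of their type. What we add is a matching impossibility theorem for all positive payoff and mutation matrices, its extension to attractors of every dimension, and a counterpart for quasi-cycles.

Several of our tools are classical. The threshold $r=3$ for uniqueness is the one given by Birkhoff's contraction coefficient [11], and we do not claim it as new. That contraction of areas forces convergence is due to Smith [12] and to Li and Muldowney [13]. The passage from volumes to dimension is due to Douady and Oesterlé [14]. A bound on $r$ is known in statistics as local differential privacy, and estimates in the spirit of Eq. (7) below appear there [15]. The new step is a sharp, payoff-independent bound on the growth of volumes. It comes from measuring volumes in the Fisher metric of the *parents'* frequencies and applying Jung's theorem on enclosing balls [16].

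Section II defines the model. The deterministic thresholds are proved in Sec. III, and quasi-cycles are treated in Sec. IV. In Sec. V we compare the four update rules of [3], and Sec. VI lists what remains open. Two calculations are placed in appendices.

## II. Model and definitions

### A. Games and mutation

There are $M\ge2$ strategies, with frequencies $x=(x_1,\dots,x_M)$ in the simplex. The fitnesses and their mean are
$$f_i=\sum_ja_{ij}x_j,\qquad \phi=\sum_ix_if_i .$$
We call the game *positive* if all $a_{ij}>0$. No bound is placed on the payoffs or on their ratios. A selection strength $0\le w\le1$ is included by replacing $a_{ij}$ with $1-w+wa_{ij}$.

A parent of type $i$ has an offspring of type $j$ with probability $q_{ij}>0$, and $Q=(q_{ij})$. We define the *heredity ratio*
$$r=\max_{i,l,j}\frac{q_{ij}}{q_{lj}},\qquad \theta=r-1. \tag{1}$$
*Uniform mutation*, as used in [3], means that $q_{ij}=u$ for $i\ne j$, where $0<u\le1/M$. In that case $\theta=1/u-M$, so that
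$$r\le k+2\quad\Longleftrightarrow\quad u\ge\frac1{M+k+1}. \tag{2}$$

### B. The Moran process

In the Moran process a parent is chosen in proportion to fitness, and its offspring replaces a randomly chosen individual. The deterministic limit is
$$\dot x=Q^{T}s(x)-x,\qquad s_i(x)=\frac{x_if_i}{\phi}. \tag{3}$$
We have absorbed the factor $1/2$ used in [3] into the unit of time. Multiplying the right-hand side by $\phi>0$ gives the canonical replicator-mutator equation, which therefore has the same orbits. For $r=1$, Eq. (3) is a linear relaxation to a single point, so in Secs. III and IV we assume $r>1$.

The *global attractor* $\mathcal A$ is the union of all orbits that stay in the simplex for all positive and negative times. It contains the fixed points, the cycles and their unstable manifolds.

### C. Parental frequencies

Let $q_{\min}$ be the smallest entry of $Q$. Since $\dot x_j\ge q_{\min}-x_j$, every solution eventually has $x_j\ge q_{\min}/2$ for all $j$. Choose $0<\epsilon<1/M$ such that $s_i(x)\ge\epsilon$ at all such points, and let
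$$\Sigma=\Big\{p:\ \sum_ip_i=1,\ p_i\ge\epsilon\Big\}.$$
This compact convex set is forward invariant under
$$\dot p=F(p):=s(Q^Tp)-p, \tag{4}$$
whose flow we denote by $\varphi_t$. One may think of $p$ as the distribution of types among the parents of the living individuals. If $p$ solves Eq. (4), then $Q^Tp$ solves Eq. (3). We need two converse statements, neither of which requires $Q$ to be invertible.

First, let $x(t)$ be any solution of Eq. (3). Starting at a late time from a point of $\Sigma$, solve $\dot p=s(x(t))-p$. Then $p$ stays in $\Sigma$, and $x-Q^Tp$ has derivative $-(x-Q^Tp)$. Hence
$$x=Q^Tp+O(e^{-t}),\qquad \dot p=F(p)+O(e^{-t}). \tag{5}$$

Second, let $x(t)$ lie in $\mathcal A$, and put $p(t)=\int_0^\infty e^{-\tau}s(x(t-\tau))\,d\tau$. Variation of constants gives $x=Q^Tp$, so $p$ is a solution of Eq. (4) that lies in $\Sigma$ at all times. Thus $\mathcal A=Q^T\mathcal A'$, where $\mathcal A'=\bigcap_{t\ge0}\varphi_t(\Sigma)$.

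## III. Results of the deterministic analysis

### A. The thresholds

**Theorem 1.** *For every $M$, every positive game and every positive mutation matrix, Eq. (3) has the following properties.*

*(a) If $r\le3$, there is exactly one fixed point. It is linearly stable and attracts every trajectory.*

*(b) If $r\le4$, every trajectory converges to a fixed point.*

*(c) If $r>3$, the Hausdorff dimension of the global attractor satisfies $\dim_H\mathcal A<r-2$.*

**Theorem 2.** *Let mutation be uniform.*

*(a) If $r>3$, some positive game has two stable fixed points.*

*(b) If $r>4$ and $M\ge3$, some positive game has a hyperbolic attracting limit cycle.*

*(c) If $r>k+2$ for an integer $1\le k\le M-1$, some positive game has $\dim_H\mathcal A\ge k$.*

With uniform mutation and $1\le k\le M-1$, a global attractor of dimension at least $k$ is therefore possible exactly when $u<1/(M+k+1)$.

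### B. Growth of volumes

We measure tangent vectors to $\Sigma$ in the Fisher, or Shahshahani, metric
$$\|\delta p\|_p^2=\sum_i\frac{\delta p_i^2}{p_i}.$$
On $\Sigma$ this is uniformly equivalent to the Euclidean metric, whose norm we write as $|\cdot|$. We use Jung's theorem [16]: a subset of $\mathbb R^k$ of diameter at most $D$ lies in a closed ball of squared radius $kD^2/[2(k+1)]$.

**Lemma.** *Let $1\le k\le M-1$. There is a constant*
$$\ell_k<c(k):=\frac k2\Big(\frac{\theta}{k+1}-1\Big)$$
*such that, for $t\ge0$, the derivative of $\varphi_t$ at any point of $\Sigma$ multiplies $k$-dimensional Fisher volumes by at most $e^{\ell_kt}$.*

*Proof.* Take $k$ independent solutions of the linearization of Eq. (4) along a trajectory. The volume they span is $\sqrt{\det G}$, where $G$ is their Gram matrix. Taking constant linear combinations does not change its logarithmic derivative, so we may assume that $G=I$ at the instant considered.

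Collect the $i$th components of the $k$ solutions into $\delta p_i\in\mathbb R^k$, and put $\eta_i=\delta p_i/p_i$. Then
$$\sum_ip_i\eta_i=0,\qquad \sum_ip_i\eta_i\eta_i^T=I_k. \tag{6}$$
With $x=Q^Tp$, let $y_j=\delta x_j/x_j\in\mathbb R^k$.

*Step 1: mutation bounds the distances between the $y_j$.* Write $q_{ij}=m_j(1+\theta\beta_{ij})$, where $m_j=\min_iq_{ij}$. By Eq. (1), $0\le\beta_{ij}\le1$. Put
$$b_j=\theta\sum_ip_i\beta_{ij},\qquad \zeta_{ij}=\frac{\theta\beta_{ij}}{1+b_j}\ge0 .$$
Then $x_j=m_j(1+b_j)$, and the first identity in Eq. (6) gives $y_j=\sum_ip_i\zeta_{ij}\eta_i$. Since $\beta_{ij}^2\le\beta_{ij}$,
$$\sum_ip_i\zeta_{ij}^2\le\frac{\theta b_j}{(1+b_j)^2}\le\frac\theta4 .$$
The $k$ components of $\eta$ are orthonormal in $L^2(p)$. Bessel's inequality and $\zeta_{ij}\zeta_{il}\ge0$ therefore give
$$|y_j-y_l|^2\le\sum_ip_i(\zeta_{ij}-\zeta_{il})^2\le\frac\theta2. \tag{7}$$
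By Jung's theorem, all the $y_j$ lie in a closed ball with some center $y_0$ and with radius $R$, where
$$R^2=\frac{k\theta}{4(k+1)}.$$

*Step 2: the game at most doubles this radius.* Differentiating $s_i=x_if_i/\phi$ gives
$$\delta s_i=s_i\,(v_i-\langle v\rangle),\qquad v_i=y_i+\sum_jW_{ij}y_j, \tag{8}$$
where $\langle v\rangle=\sum_is_iv_i$ and $W_{ij}=a_{ij}x_j/f_i$. The matrix $W$ has positive entries and unit row sums. If the $y_j$ are not all equal, $\sum_jW_{ij}y_j$ lies in the interior of the ball, and so $|v_i-2y_0|<2R$. The mean minimizes the mean square distance, whence
$$\sum_is_i|v_i-\langle v\rangle|^2<4R^2=\frac{k\theta}{k+1}. \tag{9}$$
If the $y_j$ are all equal, the left-hand side vanishes and Eq. (9) still holds.

*Step 3: the growth rate.* We have $\dot p_i=s_i-p_i$, $\ \delta\dot p_i=\delta s_i-p_i\eta_i$ and $\sum_ip_i|\eta_i|^2=k$. The logarithmic derivative of the volume is therefore
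$$
\begin{aligned}
\tfrac12\operatorname{tr}\dot G
&=\sum_i\eta_i\cdot\delta\dot p_i-\tfrac12\sum_i|\eta_i|^2\dot p_i\\
&=\sum_is_i\Big[\eta_i\cdot(v_i-\langle v\rangle)-\tfrac12|\eta_i|^2\Big]-\frac k2\\
&\le\tfrac12\sum_is_i|v_i-\langle v\rangle|^2-\frac k2\;<\;c(k).
\end{aligned}
$$
The rate is a continuous function on the compact set of orthonormal $k$-frames over $\Sigma$. We take $\ell_k$ to be its maximum. ∎

### C. Convergence and dimension

*Proof of Theorem 1(b).* Here $c(2)\le0$, so areas contract at a uniform exponential rate. (For $M=2$ all two-forms vanish, and the argument below applies trivially.) We deduce convergence directly, by constructing a Lyapunov function.

Let $\psi=\sum_iF_i\,dp_i$, a one-form on $\Sigma$, and let $\iota_F$ denote contraction with $F$. Define
$$\Omega_T=\int_0^T\varphi_t^*(d\psi)\,dt,\qquad \psi_T=\psi+\iota_F\Omega_T .$$
Since areas contract, $\varphi_t^*(d\psi)$ decays exponentially, uniformly on $\Sigma$. Hence $\psi_T$ converges uniformly to a continuous one-form $\psi_\infty$.

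The form $\Omega_T$ is closed, so Cartan's formula gives $d(\iota_F\Omega_T)=\varphi_T^*(d\psi)-d\psi$. Thus $d\psi_T=\varphi_T^*(d\psi)\to0$ uniformly. By Stokes' theorem, $\psi_\infty$ integrates to zero around every triangle in the convex set $\Sigma$. It follows that $\psi_\infty=dV$ for a $C^1$ function $V$. Since $\Omega_T(F,F)=0$,
$$dV(F)=|F|^2 .$$

Now take any solution $x(t)$, with $p(t)$ as in Eq. (5). Then $\dot V=|F(p)|^2+O(e^{-t})$. As $V$ is bounded, $|F(p(t))|^2$ is integrable. It is also Lipschitz in $t$, so it tends to zero. The limit set $L$ of $x(t)$ is therefore a compact connected set of fixed points.

It remains to show that $L$ is a single point. At corresponding fixed points, the Jacobians of Eqs. (3) and (4) are $Q^T(Ds)-I$ and $(Ds)Q^T-I$, acting on vectors with zero sum. They have the same characteristic polynomial. By area contraction, the real parts of any two eigenvalues, counted with multiplicity, have a negative sum.

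Suppose that $L$ has more than one point. Then none of its points is an isolated fixed point, so each has a zero eigenvalue. This eigenvalue must be simple, and all the others must have negative real part. Nearby fixed points lie on a one-dimensional center manifold, so $L$ contains a normally attracting arc of fixed points. A neighborhood of an interior point of such an arc is filled by the stable manifolds of points of the arc [17]. The solution enters this neighborhood and hence converges, which is a contradiction. ∎

*Proof of Theorem 1(a).* Now $\ell_1<0$, so the length of every curve in $\Sigma$ shrinks exponentially. There can be only one fixed point, and it is linearly stable. By part (b), every trajectory converges to it. ∎

*Proof of Theorem 1(c).* We use the following theorem of Douady and Oesterlé [14]. Let $\varphi$ be a $C^1$ map with $\varphi(\Lambda)=\Lambda$ for a compact set $\Lambda$, and let $\omega_k$ be the product of the $k$ largest singular values of $D\varphi$. If $0<\sigma\le1$ and $\sup_\Lambda\omega_k^{1-\sigma}\omega_{k+1}^{\sigma}<1$, then $\dim_H\Lambda\le k+\sigma$.

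If $r-2>M-1$ there is nothing to prove. Otherwise write $r-2=k+\sigma$, with $1\le k\le M-2$ an integer and $0<\sigma\le1$. The function $c$ is concave on $[0,\infty)$ and vanishes at $r-2$. Hence
$$(1-\sigma)\ell_k+\sigma\ell_{k+1}<c(k+\sigma)=0 .$$
The left-hand side stays negative when $\sigma$ is decreased slightly. Applying the theorem to $\varphi_t$ on $\mathcal A'$, with $t$ large, gives $\dim_H\mathcal A'<r-2$. The same bound holds for the linear image $\mathcal A=Q^T\mathcal A'$. ∎

### D. Games that attain the thresholds

*Proof of Theorem 2.* For uniform mutation, $x_j=u(1+\theta p_j)$ is an affine change of coordinates. We allow zero payoffs for the moment, and set $a_{ij}=0$ unless $i,j\le n$, where $n\le M$. Then $\dot p_j=-p_j$ for $j>n$. On the invariant face where these coordinates vanish, Eq. (4) is the $n$-strategy equation with the same value of $\theta$.

A hyperbolic fixed point or cycle on this face is thus hyperbolic in the full system, and the additional directions are stable. It persists when the zero payoffs are replaced by small positive ones. It is therefore enough to give examples with $n$ strategies.

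For part (c), take $n=k+1$ and $a_{ij}=\delta_{ij}$, a coordination game of the kind studied in [5]. Then $s_j\propto(1+\theta p_j)^2$. At $p_j=1/n$ the Jacobian is $(\theta-n)/(\theta+n)$ times the identity, and this factor is positive for $r>k+2$. The fixed point then has a $k$-dimensional unstable manifold, which lies in $\mathcal A$.

For part (a), take the same game with $n=2$. With $m=p_1-p_2$ and $h=\theta/(\theta+2)$,
$$\dot m=\frac{2hm}{1+h^2m^2}-m .$$
For $r>3$ we have $h>1/2$, and $m=\pm\sqrt{2h-1}/h$ are hyperbolic stable fixed points.

For part (b), take $n=3$. Appendix A shows that for every $\theta>3$ there is a supercritical Hopf bifurcation within the family of positive circulant games. ∎

## IV. Stochastic effects and quasi-cycles

In this section mutation is uniform and $M\ge3$. In a population of size $N$, the fluctuations about a linearly stable fixed point $x$ are of order $N^{-1/2}$. To leading order in the system-size expansion (the linear noise approximation), the rescaled fluctuations obey a linear Langevin equation [3,18]. Their power spectra are
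$$P_j(\omega)=\big[\Phi^{-1}B\,(\Phi^\dagger)^{-1}\big]_{jj},\qquad \Phi=\mathrm i\omega I-J. \tag{10}$$
Here $J$ is the Jacobian, and the operators act on vectors with zero sum. At a fixed point of Eq. (3), type $i$ is replaced by type $j$ at rate $x_ix_j$. The general formula in Appendix A of [3] then gives
$$B=2\,[\operatorname{diag}(x)-xx^T].$$
For a real vector $e$ we have $e^TBe=2\min_m\sum_jx_j(e_j-m)^2$. Since $u\le x_j\le ru$, on vectors with zero sum
$$2u\,I\le B\le2ru\,I. \tag{11}$$

We define the *coherence* of a non-real eigenvalue $\lambda$ of $J$ as $\chi=|\operatorname{Im}\lambda|/|\operatorname{Re}\lambda|$. The correlations of the associated quasi-cycle fall by a factor $e^{-2\pi/\chi}$ in each period.

In a given game, $\chi$ diverges as a Hopf bifurcation is approached. One might therefore expect its supremum over games to diverge as $u$ decreases to $1/(M+3)$. Instead the supremum stays bounded, and then jumps to infinity.

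**Theorem 3.** *Let mutation be uniform and $M\ge3$. Consider all linearly stable fixed points of all positive games.*

*(a) If $u\ge1/(M+3)$, every non-real eigenvalue has $\chi\le2+\sqrt3$. Moreover $\omega^2P_j(\omega)\le10^4u$ for all $j$ and $\omega$.*

*(b) For each fixed $u<1/(M+3)$, both $\chi$ and $\sup_{j,\omega}\omega^2P_j(\omega)$ take arbitrarily large values.*

*Proof.* (a) Here $\theta\le3$. Since $\delta x=u\theta\,\delta p$, the Jacobian is the same in the variables $x$ and $p$. At the fixed point $s=p$.

Let $E$ be any plane of tangent vectors. Let $J_E$ be the restriction of $J$ to $E$, followed by Fisher-orthogonal projection onto $E$. In a Fisher-orthonormal basis of $E$ write
$$J_E=\begin{pmatrix}-\gamma+\sigma_1&\sigma_2+\rho\\ \sigma_2-\rho&-\gamma-\sigma_1\end{pmatrix}. \tag{12}$$
We claim that
$$|\rho|\le(2+\sqrt3)\,\gamma. \tag{13}$$

Use the notation of the Lemma for this basis, and identify $\mathbb R^2$ with $\mathbb C$. By Eqs. (6) and (8), $J_E$ has entries $\sum_jp_j\eta_j^av_j^b-\delta_{ab}$. Hence
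$$\sum_jp_j\eta_j^*v_j=2(1-\gamma)+2\mathrm i\rho .$$
For uniform mutation $y_j=\theta p_j\eta_j/(1+\theta p_j)$, so $\eta_j^*y_j$ is real. Let $\kappa=\pm(2-\sqrt3)$, and define
$$w_{jl}=(1-\mathrm i\kappa)y_j+(1+\mathrm i\kappa)y_l .$$
It follows that
$$\operatorname{Re}\sum_{j,l}p_jW_{jl}\,\eta_j^*w_{jl}=2(1-\gamma)-2\kappa\rho. \tag{14}$$

We next bound the diameter of the set $\{w_{jl}\}$. For real $e\in\mathbb R^M$ put $Y(e)=\sum_je_jy_j$. Bessel's inequality gives
$$|Y(e)|^2\le\sum_je_j^2\,\frac{\theta^2p_j}{(1+\theta p_j)^2}\le\frac\theta4|e|^2 .$$
The difference of two of the points $w_{jl}$ has the form $Y(e+e')-\mathrm i\kappa Y(e-e')$, where each of $e,e'$ is a difference of two standard basis vectors. In every case
$$|e+e'|+|\kappa|\,|e-e'|\le2\sqrt2 .$$
Indeed, the left-hand side equals $2\sqrt2$ if $e\cdot e'=2$. It equals $\sqrt6+(2-\sqrt3)\sqrt2=2\sqrt2$ if $e\cdot e'=1$. It is at most $2+2\sqrt2\,(2-\sqrt3)<2\sqrt2$ if $e\cdot e'\le0$.

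The squared diameter is therefore at most $2\theta\le6$. By Jung's theorem, all the $w_{jl}$ lie within $\sqrt2$ of a point $w_0$. Subtracting $w_0$ from $w_{jl}$ does not change the sum in Eq. (14), by Eq. (6). The weights $p_jW_{jl}$ sum to one and $\sum_jp_j|\eta_j|^2=2$, so the Cauchy–Schwarz inequality bounds that sum by $2$. Thus $-\kappa\rho\le\gamma$ for both signs of $\kappa$, which is Eq. (13).

If $\lambda$ is a non-real eigenvalue, take $E$ to be the real invariant plane of a corresponding eigenvector. Then $\lambda=-\gamma\pm\mathrm i(\rho^2-\sigma_1^2-\sigma_2^2)^{1/2}$, and so $\chi\le2+\sqrt3$. The bound on the spectrum is derived from Eq. (13) in Appendix B.

(b) Here $\theta>3$. Take a circulant game just on the stable side of the Hopf bifurcation of Appendix A, and extend it to $M$ strategies as in Sec. III D. This gives linearly stable fixed points with arbitrarily large $\chi$. At $\omega=\operatorname{Im}\lambda$, the matrix $\Phi^{-1}$ has an eigenvalue of modulus $1/|\operatorname{Re}\lambda|$. Equations (10) and (11) then give $\omega^2\sum_jP_j(\omega)\ge2u\chi^2$. ∎

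## V. Other update rules

We now take $M=3$ and uniform mutation, the main setting of [3]. Suppose that an offspring of a type-$j$ parent replaces a type-$i$ player at rate $x_jx_ig_{ji}$. Then
$$\dot x_i=\sum_{j,l}x_jx_l\,g_{jl}\,q_{ji}-x_i\sum_jx_jg_{ji}. \tag{15}$$
The three remaining rules of [3] are the following.

- *Linear Moran:* $2g_{ji}=1+(f_j-\phi)/\Delta$, with $\Delta=\max|f_j-\phi|$.
- *Local:* $2g_{ji}=1+(f_j-f_i)/\Delta$, with $\Delta=\max|f_j-f_i|$.
- *Fermi:* $2g_{ji}=1+\tanh[(f_j-f_i)/2]$.

The maxima are taken over the indices and over the simplex, and we exclude the neutral case $\Delta=0$. After a constant rescaling of time, Eq. (15) for the first two rules becomes
$$\dot x_i=\frac{x_i(f_i-\phi)}{\Delta}+\mu(1-3x_i). \tag{16}$$
Here $\mu=u/(1-3u)$ for the linear Moran process and $\mu=u/(2-3u)$ for the local process. (At $u=1/3$ the linear Moran dynamics simply relaxes to the center.) For the Fermi process,
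$$\dot x_i=x_i\sum_jx_j\tanh\frac{f_i-f_j}{2}+\mu(1-3x_i),\qquad \mu=\frac u{2-3u}. \tag{17}$$

**Theorem 4.** *Let $M=3$, with uniform mutation and $0<u\le1/3$. Some positive game has a non-constant periodic orbit exactly in the following ranges, and the orbit can then be taken to be a hyperbolic attracting limit cycle.*

| Process | Range of $u$ |
|---|---|
| Linear Moran | $u<1/12$ |
| Moran | $u<1/6$ |
| Local | $u<1/6$ |
| Fermi | all $u\le1/3$ |

*Proof.* The Moran entry follows from Theorems 1 and 2. The ranges for the linear Moran and local processes both correspond to $\mu<1/9$.

A periodic orbit of Eq. (16) lies in the interior of the simplex. As is standard for replicator equations [19], we use the coordinates $\ln(x_1/x_3)$ and $\ln(x_2/x_3)$ there. In these coordinates the divergence is
$$\sum_{i\ne j}x_ix_j\,\frac{a_{jj}-a_{ij}}{\Delta}-\mu\Big(\sum_i\frac1{x_i}-3\Big).$$
Evaluating the fitnesses at the $j$th vertex shows that $a_{jj}-a_{ij}\le\Delta$ for both rules. The divergence is therefore at most $2/3-6\mu$, and strictly less away from the center. For $\mu\ge1/9$, Bendixson's criterion excludes periodic orbits.

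The limit cycles for Eq. (16) with $\mu<1/9$, and for Eq. (17) with any $\mu>0$, are constructed in Appendix A. ∎

For the iterated prisoner's dilemma, the Hopf thresholds found in [3] decrease in the order Fermi, local, linear Moran, Moran. Theorem 4 shows that this order does not hold for all games: for $1/12\le u<1/6$ the Moran process can cycle and the linear Moran process cannot. The Fermi process can cycle even at $u=1/3$, where offspring are independent of their parents and selection acts only through deaths.

## VI. Conclusion and outlook

For the Moran process in positive two-player games, the mutation matrix alone limits the complexity of the deterministic dynamics. A global attractor of dimension $k\ge1$ requires a heredity ratio above $k+2$, and cycles require a ratio above $4$. Neither stronger selection nor additional strategies can lower these values. With uniform mutation, cycles are impossible for $u\ge1/6$ with three strategies and for $u\ge1/7$ with four. Within the linear noise approximation, arbitrarily coherent quasi-cycles then need exactly as much heredity as limit cycles do.

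Several questions remain. We have not found the threshold for chaos, beyond showing that it requires $r>4$. The constants $2+\sqrt3$ and $10^4$ are not claimed to be optimal, and Theorem 3 is proved only for uniform mutation. Finally, we have treated the other update rules only for three strategies.

## Appendix A: Circulant games

Calculations of this kind appear in [7,10]. We give the version needed here. Let $\nu=e^{2\pi\mathrm i/3}$, take indices modulo 3, and put
$$f_j=a_0x_j+a_1x_{j+1}+a_2x_{j+2},\qquad a=a_0+a_1\nu+a_2\nu^2,\qquad S=a_0+a_1+a_2 .$$
Write $3x_j=1+(z\nu^j+\text{c.c.})$. Then $3f_j=S+(az\nu^j+\text{c.c.})$, and
$$9x_jf_j=3\phi+\big\{[(S+a)z+a^*z^{*2}]\nu^j+\text{c.c.}\big\},\qquad 3\phi=S+2(\operatorname{Re}a)|z|^2. \tag{A1}$$

Each equation below has the form
$$\dot z=\lambda z+c_2z^{*2}+c_3z|z|^2+O(|z|^4).$$
It depends smoothly on one complex parameter, of which $\lambda$ is a non-constant affine function. There are no terms in $z^2$ or $|z|^2$. When $\lambda$ is imaginary and non-zero, the first Lyapunov coefficient therefore has the sign of $\operatorname{Re}c_3$ [20, Sec. 3.5]. If $\operatorname{Re}c_3<0$, the Hopf theorem gives a hyperbolic attracting cycle for all nearby parameters with $\operatorname{Re}\lambda>0$.

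*Moran process.* Take $S=1$ and $h=\theta/(\theta+3)$. Equations (3) and (A1) give
$$\dot z=h\,\frac{(1+a)z+a^*z^{*2}}{1+2(\operatorname{Re}a)|z|^2}-z .$$
Thus $\lambda=h(1+a)-1$, which is imaginary when $\operatorname{Re}a=3/\theta$. Positive games correspond to the open triangle with vertices $1,\nu,\nu^2$. For $\theta>3$ this triangle contains non-real points with $\operatorname{Re}a=3/\theta$. At these points $\operatorname{Re}c_3=-6/\theta<0$.

*Linear Moran and local processes.* Define
$$H_a(z)=\tfrac13\big[az+a^*z^{*2}-2(\operatorname{Re}a)\,z|z|^2\big].$$
Equation (16) becomes $\dot z=H_{a/\Delta}(z)-3\mu z$. Take $(a_0,a_1,a_2)=(2-\tau/2,\,1+\tau,\,1)$ with $0\le\tau\le1$, so that $a=1-\tau+\mathrm i\sqrt3\,\tau/2$.

For both rules $\Delta$ is positive and continuous in $\tau$, and it equals $1$ at $\tau=0$. Hence $\operatorname{Re}a/\Delta$ passes continuously from $1$ to $0$. If $0<\mu<1/9$, there is a first $\tau\in(0,1)$ at which it equals $9\mu$. There $\lambda$ is imaginary and non-zero, and $c_3=-6\mu<0$. For slightly smaller $\tau$ we have $\operatorname{Re}\lambda>0$.

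*Fermi process.* We use $\tanh(d/2)=d/2-d^3/24+O(d^5)$ and the identity
$$\sum_l(f_j-f_l)^3=|az|^2\,(az\nu^j+\text{c.c.}).$$
Equation (17) becomes
$$\dot z=\tfrac12H_a(z)-\tfrac1{72}|a|^2a\,z|z|^2-3\mu z+O(|z|^4).$$
Every $a\in\mathbb C$ arises from a positive game. At any non-real $a$ with $\operatorname{Re}a=18\mu$, the eigenvalue $\lambda$ is imaginary and non-zero, and $\operatorname{Re}c_3<0$.

## Appendix B: Bound on the power spectrum

Let $\theta\le3$ and $\omega\ne0$. For $J_E$ as in Eq. (12), put $X=\gamma^2+\rho^2$ and $Z=\omega^2+\sigma_1^2+\sigma_2^2$. By Eq. (13), $X\le15\gamma^2$. The matrix $\mathrm i\omega I-J_E$ has squared Hilbert–Schmidt norm $2(X+Z)$. Since $\omega^2\le Z$, its determinant satisfies
$$|\det|^2=(X-Z)^2+4\gamma^2\omega^2\ge\frac{\omega^2}{15Z}\big[(X-Z)^2+4XZ\big]=\frac{\omega^2(X+Z)^2}{15Z}.$$
The square of its smallest singular value is therefore at least $|\det|^2/[2(X+Z)]\ge\omega^2/30$.

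Given a complex tangent vector $e$, choose $E$ to contain its real and imaginary parts. The projection of $\Phi e$ onto the complexification of $E$ is $(\mathrm i\omega I-J_E)e$. Hence $\|\Phi e\|_p\ge|\omega|\,\|e\|_p/\sqrt{30}$.

To pass to the Euclidean norm, put $K=J+I$. For a single real tangent vector $e$ we have $|y_j|\le\theta|e_j|\le3|e|$. Equation (8), with $s=p$, then gives
$$\|Ke\|_p\le\max_j|v_j|\le6|e|.$$
This bound extends to complex $e$, and we also have $|e|\le\|e\|_p$. From the identity $(1+\mathrm i\omega)\Phi^{-1}=I+\Phi^{-1}K$ we obtain
$$|\Phi^{-1}e|\le\frac{|\omega|+6\sqrt{30}}{|\omega|\sqrt{1+\omega^2}}\,|e|\le\frac{\sqrt{1081}}{|\omega|}\,|e| .$$
By Eq. (11), $B\le8uI$. Equation (10) now gives $\omega^2P_j(\omega)\le8648\,u<10^4u$.

## References

[1] A. J. McKane and T. J. Newman, Phys. Rev. Lett. **94**, 218102 (2005).

[2] L. A. Imhof, D. Fudenberg and M. A. Nowak, Proc. Natl. Acad. Sci. USA **102**, 10797 (2005).

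[3] A. J. Bladon, T. Galla and A. J. McKane, *Evolutionary dynamics, intrinsic noise and cycles of co-operation*, Phys. Rev. E **81**, 066122 (2010); arXiv:1006.0825.

[4] J. Hofbauer, J. Math. Biol. **23**, 41 (1985).

[5] N. L. Komarova, P. Niyogi and M. A. Nowak, J. Theor. Biol. **209**, 43 (2001).

[6] M. H. Duong and T. A. Han, *On equilibrium properties of the replicator-mutator equation in deterministic and random games*, arXiv:1904.09805.

[7] M. Mobilia, J. Theor. Biol. **264**, 1 (2010); arXiv:0912.5179.

[8] D. F. P. Toupo and S. H. Strogatz, Phys. Rev. E **91**, 052907 (2015).

[9] W. G. Mitchener and M. A. Nowak, Proc. R. Soc. Lond. B **271**, 701 (2004).

[10] D. Pais, C. H. Caicedo-Núñez and N. E. Leonard, *Hopf bifurcations and limit cycles in evolutionary network dynamics*, SIAM J. Appl. Dyn. Syst. **11**, 1754 (2012).

[11] G. Birkhoff, Trans. Amer. Math. Soc. **85**, 219 (1957).

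[12] R. A. Smith, Proc. R. Soc. Edinburgh A **104**, 235 (1986).

[13] M. Y. Li and J. S. Muldowney, Rocky Mountain J. Math. **25**, 365 (1995).

[14] A. Douady and J. Oesterlé, C. R. Acad. Sci. Paris Sér. A **290**, 1135 (1980).

[15] L. P. Barnes, W.-N. Chen and A. Özgür, *Fisher information under local differential privacy*, IEEE J. Sel. Areas Inf. Theory **1**, 645 (2020).

[16] H. Jung, J. Reine Angew. Math. **123**, 241 (1901).

[17] B. Aulbach, *Continuous and Discrete Dynamics near Manifolds of Equilibria*, Lecture Notes in Mathematics 1058 (Springer, 1984).

[18] N. G. van Kampen, *Stochastic Processes in Physics and Chemistry*, 3rd ed. (Elsevier, 2007).

[19] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).

[20] Yu. A. Kuznetsov, *Elements of Applied Bifurcation Theory*, 3rd ed. (Springer, 2004).
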